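# A global guarantee for reweighted ℓ₁-minimization with continuation in A-optimal design of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor placement for Bayesian linear inverse problems with a Gaussian prior and Gaussian noise that is independent between sensors. Binary designs are commonly sought by relaxing the design weights and adding a concave penalty, which makes the problem nonconvex. We give a continuation scheme for the reweighted $\ell_1$ method of Herman, Alexanderian, and Saibaba that has a global guarantee, whichever local minimizers its descent steps select. The scheme scales their penalty sensor by sensor and adds one convex term. Let $d_0$ be the effective dimension of an optimal relaxed design, that is, the magnitude of its modified A-optimal criterion. After $\lceil\log_2(100(1+d_0))\rceil$ stages, the support of the iterate solves the penalized binary problem to within the price of $8d_0$ sensors. When a variance target is prescribed instead, the scheme meets it with at most $17d_0+5$ sensors more than necessary. These bounds have no other dependence on the mesh, the candidate set, the noise level, or the number of readings per sensor. For the penalized problem, a self-tuned penalty lowers $8d_0$ to $d_0$, and no polynomial-time algorithm attains a smaller constant unless P = NP.

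**Key words.** Bayesian inversion, A-optimal design, sensor placement, reweighted $\ell_1$ minimization, continuation, effective dimension

**AMS subject classifications.** 62K05, 35R30, 90C26, 68W25

## 1. Introduction

In inverse problems governed by PDEs, the quality of a reconstruction depends on where the data are collected. A typical example is the recovery of a contaminant release from a few sensors, each of which reports at several times. An A-optimal design selects sensor sites so that the trace of the posterior covariance is small.

The selection is usually computed by continuous optimization. Each candidate site receives a weight in $[0,1]$, and a convex problem with an $\ell_1$ penalty is solved [12]. A concave penalty then pushes the weights to zero or one [2, 7, 23]. Herman, Alexanderian, and Saibaba [13] use the penalty
$$P_\epsilon(w)=\sum_i \frac{w_i}{w_i+\epsilon}$$
and minimize the resulting objective through a sequence of convex, reweighted $\ell_1$ problems [6]. Their experiments produce binary designs of good quality. Separately, they propose a modified A-optimal criterion as a cheaper substitute for the original one.

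This leaves two questions. When is the computed design binary? And how far can it be from the best binary design? The second is the harder one, because for small $\epsilon$ every binary design is a local minimizer. This article answers the first question for $P_\epsilon$, and the second for continuation schemes built on it. The modified criterion turns out to measure how many sensors are lost in passing from relaxed to binary designs.

**Related work.** Gradually sharpening a penalty goes back to graduated nonconvexity [5], and was brought to Bayesian sensor placement in [2]. Aarset [1] gives global optimality conditions for the relaxed problem, and sum-up rounding has asymptotic guarantees under refinement of the candidate grid [24]. We know of no earlier guarantee of the present kind for concave-penalty methods in design.

After a change of variables, $P_\epsilon$ becomes the material interpolation of Stolpe and Svanberg [21] in topology optimization. They proved that it makes compliance concave for a large enough parameter. They also showed that penalty continuation can miss the global optimum [22]. In sparse regression, second-order conditions have been used to bound the support of local minimizers [8], and smallest exact penalties are studied in [20].

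The known approximation guarantees rely on sampling or exchange algorithms for sensors with one scalar reading. Without a prior, ratio $1+\delta$ is attainable with a budget $k$ of order $n/\delta$, where $n$ is the parameter dimension [15]; see also [19]. This requirement grows under mesh refinement. Dereziński, Liang, and Mahoney [9] replace $n$ by an effective dimension $d$, with a randomized algorithm that needs $k$ of order $d/\delta+\delta^{-2}\log(1/\delta)$. Local optima of the exchange method can be arbitrarily poor for A-optimality [17], and the regularized problem is NP-hard [16].

**Our approach and contributions.**

1. We show that every local minimizer of the objective in [13] is binary when $1/\epsilon$ exceeds the largest signal-to-noise ratio of a single sensor. This threshold is sharp, and at the threshold the normalized $P_\epsilon$ lies below every separable penalty that is exact for all such problems. See section 3.

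2. Our main result, Theorem 4.1, bounds the loss of a continuation scheme by $8d_0$ sensors in the penalized problem, and by $17d_0+5$ sensors under a variance target. It holds for every choice of local minimizers reached by descent. It also gives a deterministic $(1+\delta)$-approximation for budgets of order $(d+1)/\delta$. This removes the $\delta^{-2}$ term of [9] and allows sensors with many readings. See section 4.

3. For the penalized problem, we show that the best loss attainable in polynomial time is $d_0$, with constant exactly one, unless P = NP. The same algorithm controls the whole posterior covariance. See section 5.

Section 6 shows that some modification of [13] is needed: with a fixed small $\epsilon$, that method can lose arbitrarily many sensors while $d_0<1$. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Bayesian linear inverse problems

We use the discretized setting of [13]. There are $n$ unknowns and $n_s$ candidate sensors. The prior and the noise are Gaussian, and the noise is independent between sensors.

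In coordinates that are orthonormal for the mass inner product, let $Z\succ0$ be the prior covariance. Let $F_i$ map the parameter to the noise-whitened readings of sensor $i$, and put
$$H_i=Z^{1/2}F_i^\top F_iZ^{1/2}\succeq0 .$$
The rank of $H_i$ is arbitrary. We discard sensors with $H_i=0$. For $w\in\mathcal W=[0,1]^{n_s}$, define
$$H(w)=\sum_i w_iH_i,\qquad R(w)=(I+H(w))^{-1},\qquad \Gamma_{\rm post}(w)=Z^{1/2}R(w)Z^{1/2}.$$
The A-optimal criterion and the *effective dimension* are
$$\Psi(w)=\operatorname{tr}(ZR(w)),\qquad d(w)=\operatorname{tr}(H(w)R(w)).$$
The modified A-optimal criterion of [13] is $-d(w)$. The function $\Psi$ is convex and nonincreasing in each weight, while $d$ is concave and nondecreasing.

With $\|\cdot\|$ the spectral norm, let $\xi_i(w)=\|R(w)^{1/2}H_iR(w)^{1/2}\|$. Since $R(w)\preceq(I+w_iH_i)^{-1}$,
$$\xi_i(w)\le\frac{\|H_i\|}{1+w_i\|H_i\|},\qquad\text{and also}\qquad \sum_i w_i\,\xi_i(w)\le d(w). \tag{2.1}$$

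### 2.2. The design problems

We minimize
$$V(w)=Q(w)+\|w\|_1$$
over $w\in\{0,1\}^{n_s}$ in two cases. Each case comes with an integer $q$ used in the algorithm.

- **(P) Penalized problem.** Given a price $\gamma>0$ per sensor, $Q(w)=\Psi(w)/\gamma$ and $q=1$. This is the problem of [13].
- **(C) Constrained problem.** Given a target $\psi\ge\Psi(\mathbf 1)$, $Q(w)=0$ if $\Psi(w)\le\psi$ and $Q(w)=\infty$ otherwise. Here $q=2$.

In both cases $V$ is measured in sensors. We call $w\in\mathcal W$ *feasible* if $Q(w)<\infty$, and local minimizers are understood to be feasible. The value $V^*=\min_{w\in\mathcal W}V(w)$ of the convex relaxation is a lower bound for every binary design. An index $i$ is *fractional* if $0<w_i<1$.

### 2.3. Penalty functions

For $s>0$ and $a\in[0,1]$, let
$$\phi_s(a)=\frac{(1+s)a}{1+sa}=a+(1-a)\frac{sa}{1+sa}. \tag{2.2}$$
This is a concave increasing bijection of $[0,1]$. With $\epsilon=1/s$ we have $\sum_i\phi_s(w_i)=(1+\epsilon)P_\epsilon(w)$. Writing $z=sa$, the cost of doubling $s$ is
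$$\phi_{2s}(a)-\phi_s(a)=\frac{(1-a)z}{(1+z)(1+2z)}\le3-2\sqrt2<0.172. \tag{2.3}$$

## 3. Local minimizers of penalized design problems

### 3.1. A tangent bound

The posterior covariance is convex in the weights. In the variables $t_i=\phi_{s_i}(w_i)$, however, it lies *below* its tangent once $s_i$ is large compared with $\xi_i$. The next lemma is a localized matrix form of the concavity found in [21].

**Lemma 3.1.** *Let $w\in\mathcal W$ and $R=R(w)$. Let $\mathcal I$ be a set of $p\ge1$ indices, with numbers $s_i>0$ such that*
$$p\,\xi_i(w)\le\frac{s_i}{1+s_iw_i},\qquad i\in\mathcal I. \tag{3.1}$$
*Let $Y\succeq0$ and $b_i=\operatorname{tr}(YRH_iR)$. If $w'\in\mathcal W$ agrees with $w$ outside $\mathcal I$, then*
$$\operatorname{tr}(YR(w'))\le\operatorname{tr}(YR)-\sum_{i\in\mathcal I}b_i\,\frac{\phi_{s_i}(w_i')-\phi_{s_i}(w_i)}{\phi_{s_i}'(w_i)}. \tag{3.2}$$
*The inequality is strict if, for some $i\in\mathcal I$, (3.1) is strict, $b_i>0$, and $w_i'\ne w_i$.*

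*The same holds if $R(\cdot)$ is replaced throughout by $(A+H(\cdot))^{-1}$, where $A$ is symmetric and $A+H(w)\succ0$. In that case $A+H(w')\succ0$ as well.*

Given $B\succeq0$ and $s_1,\dots,s_{n_s}>0$, consider the objective
$$G(w)=Q(w)+\operatorname{tr}(BR(w))+\sum_i\phi_{s_i}(w_i). \tag{3.3}$$
Call an index $i$ *loose* if it is fractional and $q\,\xi_i(w)<s_i/(1+s_iw_i)$. Call a feasible $w$ *stable* for $G$ if it has at most $q-1$ loose indices.

**Lemma 3.2.** *Every local minimizer of $G$ on $\mathcal W$ is stable. If a feasible $w$ is not stable, then an explicit change of $q$ loose weights reduces the number of fractional indices without increasing $G$.*

We call this change a *boundary move*. A stable point is reached from any feasible point in at most $n_s$ boundary moves.

### 3.2. A common penalty parameter

We first consider the penalty of [13] as it stands, in problem (P). Let
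$$\widetilde G_s(w)=\Psi(w)/\gamma+\sum_i\phi_s(w_i),\qquad \rho=\max_i\|H_i\|.$$
Up to scaling and an additive constant, $\widetilde G_s$ is the objective of [13] with $\epsilon=1/s$ and penalty parameter $(1+\epsilon)\gamma$. The number $\rho$ is the largest signal-to-noise ratio of one sensor.

**Theorem 3.3.**

*(a) Every local minimizer $w$ of $\widetilde G_s$ satisfies*
$$\sum_{i\ \mathrm{fractional}}\frac{w_i}{w_i+\epsilon}\le d(w).$$
*If $s>\rho$, then $w$ is binary.*

*(b) For each $\rho>0$ there is a one-sensor problem with the following property. If $\phi(0)=0$, $\phi(1)=1$, and $\Psi/\gamma+\phi$ has a binary global minimizer on $[0,1]$, then $\phi\ge\phi_\rho$. In particular, $\widetilde G_s$ has no binary global minimizer in this problem when $s<\rho$.*

*(c) Let $w^{(0)}\neq0$ minimize $V$ on $\mathcal W$, and let $s_j=2^{j-1}d(w^{(0)})/\|w^{(0)}\|_1$. For $j\ge1$, let $w^{(j)}$ be any local minimizer of $\widetilde G_{s_j}$ with $\widetilde G_{s_j}(w^{(j)})\le\widetilde G_{s_j}(w^{(j-1)})$. If $s_J>\rho$, then $w^{(J)}$ is binary and*
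$$V(w^{(J)})\le V^*+\sum_{j=0}^{J-1}d(w^{(j)}).$$

Thus each halving of $\epsilon$ costs at most as many sensors as the current effective dimension. This bound still grows with $\log\rho$, and it involves designs that are not known in advance. The next section removes both defects.

## 4. A continuation framework for finding binary designs

### 4.1. Stage problems and the reweighted ℓ₁ algorithm

Let $w^{(0)}$ solve the relaxed problem, possibly inexactly. Define
$$\bar H=H(w^{(0)}),\qquad x_i=\operatorname{tr}\big(H_iR(w^{(0)})\big),\qquad d_0=d(w^{(0)})=\sum_iw_i^{(0)}x_i.$$
The number $x_i>0$ is the posterior variance of the signal at sensor $i$ under the relaxed design, in units of the noise. The objective of stage $j\ge1$ is
$$G_j(w)=Q(w)+q\operatorname{tr}(\bar HR(w))+\sum_i\phi_{s_{ij}}(w_i),\qquad s_{ij}=q\,2^jx_i. \tag{4.1}$$

The two changes from section 3.2 work together. The scaling by $x_i$ means that a sensor whose penalty has not saturated can stay fractional at a late stage only if its posterior variance has grown far beyond $x_i$. The trace term limits the total amount of such growth.

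Given a feasible iterate $v$, a reweighted $\ell_1$ step for $G_j$ solves the convex problem
$$\min_{w\in\mathcal W}\ Q(w)+q\operatorname{tr}(\bar HR(w))+\sum_i\frac{1+s_{ij}}{(1+s_{ij}v_i)^2}\,w_i. \tag{4.2}$$
By concavity of $\phi_s$, this step does not increase $G_j$. In problem (P), (4.2) has the form of the subproblem in [13], with the matrix $Z$ in the criterion replaced by $Z+\gamma\bar H$.

> **Algorithm 1.** Reweighted $\ell_1$-minimization with continuation.
>
> **Input:** problem (P) or (C), and a tolerance $\eta\in[0,1]$.
>
> **Output:** a binary design $\widehat w$.
>
> 1. Compute $w^{(0)}\in\mathcal W$ with $V(w^{(0)})\le V^*+\eta$.
> 2. Compute $\bar H$, the numbers $x_i$, and $d_0$. Set $J=\lceil\log_2(100(1+d_0))\rceil$.
> 3. For $j=1,\dots,J$, find a stable point $w^{(j)}$ for $G_j$ with $G_j(w^{(j)})\le G_j(w^{(j-1)})$.
> 4. Set $\widehat w_i=1$ if $w_i^{(J)}>0$, and $\widehat w_i=0$ otherwise.

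By Lemma 3.2, any local minimizer reached by descent is acceptable in step 3. Convergence is not required either: one may take any number of steps (4.2) and finish with boundary moves. If only boundary moves are used, there are at most $n_s$ of them in total. Steps 2–4 are then deterministic and take polynomially many arithmetic operations. We assume throughout that the criteria are evaluated exactly.

### 4.2. Error analysis

**Theorem 4.1.** *For every admissible choice of the points $w^{(j)}$, the output of Algorithm 1 satisfies the following.*

*(a) In problem (P),*
$$\Psi(\widehat w)+\gamma\|\widehat w\|_0\le\min_{w\in\mathcal W}\big\{\Psi(w)+\gamma\|w\|_1\big\}+\gamma\,(8d_0+3\eta).$$

*(b) In problem (C), $\Psi(\widehat w)\le\psi$ and*
$$\|\widehat w\|_0\le\min\big\{\|w\|_1:\ w\in\mathcal W,\ \Psi(w)\le\psi\big\}+17d_0+5+3\eta.$$

*(c) In problem (P), suppose that step 3 is run until $2^j>1+\|\bar H\|$. Then $w^{(j)}$ is itself binary and satisfies the bound in (a).*

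The key estimate is that passing from stage $j$ to stage $j+1$ multiplies the optimality gap by at most $1+2^{-j}$, apart from a small additive term in problem (C). The product of these factors converges.

The constrained version also handles a prescribed number of sensors.

**Corollary 4.2.** *Let $k$ be a budget, let $D\ge\max\{d(w):w\in\mathcal W,\ \|w\|_1\le k\}$, and suppose that $L=17D+5<k$. Run Algorithm 1 on problem (C) with $\eta=0$ and $\psi=\min\{\Psi(w):w\in\mathcal W,\ \|w\|_1\le k-L\}$. Then $\|\widehat w\|_0\le k$ and*
$$\Psi(\widehat w)\le\frac{k}{k-L}\,\min\big\{\Psi(w):\ w\in\mathcal W,\ \|w\|_1\le k\big\}.$$

The ratio is at most $1+\delta$ once $k\ge(17D+5)(1+1/\delta)$. One may always take $D=d(\mathbf 1)$. The smallest admissible $D$ is found by solving the relaxed *modified* A-optimal problem.

**Other criteria.** Theorem 4.1 also holds for $\Psi(w)=h(R(w))$ whenever $h$ is concave and differentiable on positive definite matrices, with positive definite gradient. Besides monotonicity, the form of $\Psi$ is used only in Lemma 3.2. There, concavity allows $Z$ to be replaced by $\nabla h(R(w))$. The choices $h=\operatorname{tr}$ and $h=\log\det$ give the modified A-optimal and the D-optimal criteria.

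## 5. The optimal constant

### 5.1. A self-tuned penalty

The constants in Theorem 4.1 allow for arbitrary descent. We can do better by fixing one weight at a time and tuning $s_i$ to the current design.

Let $A$ be symmetric, let $Y\succeq0$, and write $R_A(w)=(A+H(w))^{-1}$. Define
$$\mathcal E(w)=\operatorname{tr}(YR_A(w))+\sum_i\Big[w_i+w_i(1-w_i)\operatorname{tr}(H_iR_A(w))\Big]$$
if $A+H(w)\succ0$, and $\mathcal E(w)=\infty$ otherwise. A *sweep* visits each fractional index once and sets its weight to whichever of $0$ and $1$ gives the smaller $\mathcal E$.

**Theorem 5.1.** *Let $w\in\mathcal W$ with $A+H(w)\succ0$. A sweep from $w$ returns a binary $\widehat w$ with $A+H(\widehat w)\succ0$ and*
$$\operatorname{tr}(YR_A(\widehat w))+\|\widehat w\|_0\le\operatorname{tr}(YR_A(w))+\|w\|_1+\operatorname{tr}(H(w)R_A(w)).$$

**Corollary 5.2.** *Let $w\in\mathcal W$.*

*(a) In problem (P), one sweep yields a binary $\widehat w$ with $V(\widehat w)\le V(w)+d(w)$.*

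*(b) If $\|w\|_1\le k$ and $0<d(w)<k$, one sweep from a rescaled $w$ yields a binary $\widehat w$ with $\|\widehat w\|_0\le k$ and*
$$\Gamma_{\rm post}(\widehat w)\preceq\Big(1-\sqrt{d(w)/k}\Big)^{-2}\,\Gamma_{\rm post}(w).$$

For scalar sensors, the inequality in (a) follows in expectation from the determinantal sampling of [9]. The sweep makes it deterministic and extends it to sensors of any rank.

Part (b) uses a shifted resolvent, as in the barrier method of [4]. Bounds of this type in terms of the ambient dimension appear in [3], and with essentially this constant in [14] when measurements may be repeated. Here each sensor is used at most once, and only the effective dimension enters.

### 5.2. A matching lower bound

For rational data and rational $\eta>0$, convex optimization followed by Corollary 5.2(a) gives $V(\widehat w)\le V^*+d_0+\eta$ in polynomial time. The coefficient of $d_0$ cannot be lowered. This is so even if we compare with the best *binary* design and replace $d_0$ by the larger quantity $d(\mathbf 1)$.

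**Theorem 5.3.** *Fix $0\le\theta<1$ and $c_0\ge0$, and consider either (P) or (C) with rational data and rank-one matrices $H_i$. Unless P = NP, no polynomial-time algorithm always returns a binary $\widehat w$ with*
$$V(\widehat w)\le\min_{w\in\{0,1\}^{n_s}}V(w)+\theta\,d(\mathbf 1)+c_0.$$

The hard instances are general linear inverse problems with very accurate sensors and ill-conditioned priors. The theorem makes no claim about a particular PDE.

## 6. Examples

The examples in this section are analytical. We report no numerical experiments.

### 6.1. Failure without continuation

The method of [13] solves the $\ell_1$ problem and then repeatedly uses the prices $\gamma\epsilon/(w_i+\epsilon)^2$ with one fixed $\epsilon$. Fix any $\epsilon<1/4$, such as the value $2^{-8}$ used there, and any integer $k\ge1$. Choose $n_s>k$ so large that $\epsilon/(k/n_s+\epsilon)^2>4$. On $\mathbb R^{n_s+1}$, take
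$$Z=I,\qquad H_i=k^{-1}e_0e_0^\top+\nu\,e_ie_i^\top,\qquad \gamma=\frac1{4k},$$
so that
$$\Psi(w)=\frac1{1+\|w\|_1/k}+\sum_i\frac1{1+\nu w_i}.$$

By strict convexity and symmetry, the relaxed solution is unique and has equal weights. As $\nu\downarrow0$, these weights tend to $k/n_s$ and $d_0\to1/2$. For small $\nu$, every reweighted price therefore exceeds $1/k+\nu$, which bounds $-\partial_i\Psi$ on $\mathcal W$. The next iterate is $w=0$, and the iteration stays there.

Any binary design $w$ with $k$ sensors satisfies $V(0)-V(w)\ge k$. So the unmodified method loses at least $k$ sensors, whereas Algorithm 1 with $\eta=0$ loses fewer than eight.

### 6.2. Smoothing forward problems

Suppose that for each $N$ there is an orthogonal projector $\Pi_N$ of rank at most $N$ with $\operatorname{tr}((I-\Pi_N)H_i)\le\nu_N$ for all $i$. Since $H(w)R(w)$ is bounded above by both $I$ and $H(w)$, Corollary 4.2 applies with $D=\min_N(N+k\nu_N)$.

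If $\nu_N\to0$ uniformly over meshes and candidate sets, then $D=o(k)$, and the approximation ratio tends to one uniformly as $k\to\infty$. If moreover $\nu_N\le Ce^{-cN^a}$ with $a,c>0$, the ratio is $1+O((\log k)^{1/a}/k)$.

### 6.3. Accurate sensors

In problem (C), let $v^*$ minimize $\|v\|_1$ subject only to $v\ge0$ and $\Psi(v)\le\psi$. Multiply all noise variances by $t$. For small $t$, the vector $tv^*$ solves the new relaxed problem, with the same $\bar H$. Starting from it, Algorithm 1 uses at most $t\|v^*\|_1+17d(v^*)+5$ sensors. The guarantee thus stays bounded as the noise vanishes.

It may nevertheless exceed the optimal number of sensors by a large factor, since $d_0$ can be larger than that number. Theorem 5.3 shows that this is unavoidable for general problems.

## 7. Conclusion

With sensor-wise scaling, one additional convex term, and a doubling schedule, reweighted $\ell_1$-minimization comes within $O(d_0+1)$ sensors of the best binary design. This holds whichever local minimizers it descends to. The linear dependence on the effective dimension is optimal unless P = NP.

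Several questions remain. We do not know whether the factor $\log\rho$ is necessary when a common $\epsilon$ is halved, or whether the constant one is attainable in problem (C). It would also be useful to extend the analysis to the randomized estimators of [13] and to noise that is correlated between sensors.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Put $X_i=R^{1/2}H_iR^{1/2}$, $\delta_i=w_i'-w_i$, and $\beta_i=s_i/(1+s_iw_i)$. Direct calculation gives
$$1+\beta_i\delta_i=\frac{1+s_iw_i'}{1+s_iw_i}>0,\qquad \frac{\delta_i}{1+\beta_i\delta_i}=\frac{\phi_{s_i}(w_i')-\phi_{s_i}(w_i)}{\phi_{s_i}'(w_i)}.$$
The eigenvalues of $pX_i$ lie in $[0,p\xi_i]\subseteq[0,\beta_i]$, so $I+p\delta_iX_i\succ0$. On $[0,\beta_i]$, the function $\lambda\mapsto\delta_i/(1+\lambda\delta_i)$ is nonincreasing, and it is strictly decreasing if $\delta_i\ne0$. Hence
$$(I+p\delta_iX_i)^{-1}\preceq I-p\alpha_iX_i,\qquad \alpha_i:=\frac{\delta_i}{1+p\xi_i\delta_i}\ge\frac{\delta_i}{1+\beta_i\delta_i}.$$
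The last inequality is strict if $\delta_i\neq0$ and $p\xi_i<\beta_i$.

The matrix $I+\sum_{i\in\mathcal I}\delta_iX_i$ is the average of the $p$ matrices $I+p\delta_iX_i$, so it is positive definite. Operator convexity of the inverse gives
$$R(w')=R^{1/2}\Big(I+\sum_{i\in\mathcal I}\delta_iX_i\Big)^{-1}R^{1/2}\preceq R-\sum_{i\in\mathcal I}\alpha_iRH_iR.$$
Taking the trace against $Y$, and using $b_i\ge0$, proves (3.2) and its strict form. The argument does not use $A=I$. ∎

### A.2. Proof of Lemma 3.2

We work in the variables $t_i=\phi_{s_i}(w_i)\in[0,1]$.

*Step 1. One index.* Let $Y\succeq0$ and $g(w)=\operatorname{tr}(YR(w))+\sum_l t_l$. Suppose that $i$ is fractional and $\xi_i(w)<s_i/(1+s_iw_i)$. When only $t_i$ changes, Lemma 3.1 with $p=1$ gives
$$g(w')\le g(w)+\Big(1-\frac{b_i}{\phi_{s_i}'(w_i)}\Big)(t_i'-t_i).$$
If $b_i=0$, every decrease of $t_i$ lowers $g$. If $b_i>0$, the inequality is strict for $t_i'\neq t_i$, and we move in a direction in which the linear term is nonpositive. In both cases $g(w')<g(w)$ along the whole segment from $t_i$ to one endpoint of $[0,1]$, excluding its starting point. In particular, $w$ is not a local minimizer of $g$.

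Taking $Y=Z/\gamma+B$ proves the lemma for (P).

*Step 2. Boundary moves for (C).* Take $Y=B$ in the definition of $g$, so that $G=g$ at feasible points. Let $i$ and $l$ be loose. By Lemma 3.1 with $p=2$, both $\Psi$ and $g$ are bounded above on the square of pairs $(t_i',t_l')$ by affine functions that are exact at $w$.

Choose a nonzero direction along which the bound for $\Psi$ is constant. Choose its sign so that the bound for $g$ does not increase. Along this ray, $g(w')\le g(w)$. Moreover $\Psi(w')<\Psi(w)$ for $w'\ne w$, because $Z\succ0$ and $H_i,H_l\neq0$ make (3.2) strict. Following the ray to the boundary of the square gives the boundary move.

*Step 3. Local minimizers for (C).* Suppose that the point $w$ in Step 2 is a local minimizer. A point $w'\neq w$ on the ray and close to $w$ is then also a local minimizer. The constraint is inactive at $w'$, so $w'$ minimizes $g$ locally on $\mathcal W$. By continuity, $i$ is still loose at $w'$. This contradicts Step 1. ∎

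### A.3. Proof of Theorem 3.3

(a) By Lemma 3.2 with $B=0$, every fractional index satisfies $\xi_i(w)\ge s/(1+sw_i)=1/(w_i+\epsilon)$. Multiply by $w_i$, sum, and use the second bound in (2.1). If $s>\rho$, the first bound in (2.1) shows that no fractional index exists.

(b) Take $n=n_s=1$, $Z=1$, $H_1=\rho$, and $\gamma=\rho/(1+\rho)$. Then
$$\Psi/\gamma+\phi=1/\gamma+\phi-\phi_\rho .$$
Both endpoints have the value $1/\gamma$. They are global minimizers only if $\phi\ge\phi_\rho$. Finally, $\phi_s<\phi_\rho$ on $(0,1)$ when $s<\rho$.

(c) By (2.2),
$$\widetilde G_{s_1}(w^{(0)})\le V^*+s_1\|w^{(0)}\|_1=V^*+d(w^{(0)}).$$
The increment in (2.3) vanishes for binary weights and is at most $z/(1+z)$ otherwise. Part (a) therefore gives
$$\widetilde G_{s_{j+1}}(w^{(j)})\le\widetilde G_{s_j}(w^{(j)})+d(w^{(j)}).$$
Add these inequalities and use the descent condition. Since $w^{(J)}$ is binary by (a), $\widetilde G_{s_J}(w^{(J)})=V(w^{(J)})$. ∎

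### A.4. Proof of Theorem 4.1

*Step 0. Notation.* Fix a stage $j$, and write $w=w^{(j)}$, $R=R(w)$, and $\bar R=(I+\bar H)^{-1}$. Define
$$y_i=w_ix_i,\qquad z_i=q2^jy_i,\qquad u_i=\frac{z_i}{1+z_i},\qquad c_i=(1-w_i)u_i,$$
$$\tau_i=w_i\operatorname{tr}(H_iR),\qquad T_i=w_i\operatorname{tr}(\bar HRH_iR),\qquad T=\operatorname{tr}(\bar HR).$$
All these numbers are nonnegative. Since $RH(w)R\preceq R$, we have $\sum_iT_i\le T$.

Let $\Delta_j=G_j(w)-V^*$. By (2.2), $G_j(w)=V(w)+\sum_ic_i+qT$. Since $V(w)\ge V^*$,
$$\sum_ic_i+qT\le\Delta_j. \tag{A.1}$$
At the starting point, $\operatorname{tr}(\bar H\bar R)=d_0$ and $\phi_{s_{i1}}(w_i^{(0)})\le w_i^{(0)}+2qx_iw_i^{(0)}$. The descent condition therefore gives
$$\Delta_1\le\eta+3qd_0. \tag{A.2}$$

*Step 1. An inequality for each sensor.* Apply the Cauchy–Schwarz inequality in the Frobenius inner product to $H_i^{1/2}\bar R^{1/2}$ and $H_i^{1/2}R\bar R^{-1/2}$. This gives
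$$\big(\operatorname{tr}(H_iR)\big)^2\le x_i\operatorname{tr}\big(H_iR(I+\bar H)R\big).$$
Multiplying by $w_i^2$ and using $R^2\preceq R$, we obtain
$$\tau_i^2\le y_i(\tau_i+T_i). \tag{A.3}$$

Now let $i$ be fractional and not loose, and put $v_i=u_i/q$. Then $y_i>0$ and
$$\tau_i\ge w_i\xi_i(w)\ge v_i. \tag{A.4}$$
We claim that
$$v_i^2/y_i\le v_i+T_i. \tag{A.5}$$
If $v_i\le y_i$, this is immediate. Otherwise, (A.4) and (A.3) give $v_i(v_i-y_i)\le\tau_i(\tau_i-y_i)\le y_iT_i$, which is (A.5).

*Step 2. The cost of one doubling.* Doubling $s_{ij}$ does not change the penalty of a binary weight. For a fractional index that is not loose, (2.3) and (A.5) bound the increase by
$$(1-w_i)\frac{u_i^2}{z_i}=2^{-j}q\,(1-w_i)\frac{v_i^2}{y_i}\le2^{-j}(c_i+qT_i).$$
There are at most $q-1$ loose indices, and each contributes less than $0.172$. Summing, and using (A.1) and the descent condition, we find
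$$\Delta_{j+1}\le(1+2^{-j})\Delta_j+0.172\,(q-1). \tag{A.6}$$

*Step 3. Summing over the stages.* We have
$$\prod_{j\ge1}(1+2^{-j})\le\tfrac32\cdot\tfrac54\cdot\tfrac98\cdot\tfrac{17}{16}\,e^{1/16}<2.4.$$
Thus (A.2) and (A.6) give, for every $j\ge1$,
$$\Delta_j\le2.4\,\big(\eta+3qd_0+0.172\,(q-1)(j-1)\big). \tag{A.7}$$
Since $J-1<\log_2(100(1+d_0))\le6.65+1.45d_0$, it follows that
$$\Delta_J\le\begin{cases}7.2d_0+2.4\eta,&q=1,\\ 15d_0+2.76+2.4\eta,&q=2.\end{cases} \tag{A.8}$$

*Step 4. Passing to the support.* Take $j=J$. By (A.1), (A.8), and $\eta\le1$, we have $1+T\le8(1+d_0)$ in both cases. Also,
$$R^{1/2}\bar R^{-1}R^{1/2}=R+R^{1/2}\bar HR^{1/2}\preceq(1+T)I.$$
Hence $R\preceq(1+T)\bar R$, and so $\tau_i\le8(1+d_0)y_i$.

For a fractional index that is not loose, (A.4) now gives
$$\frac{2^Jy_i}{1+z_i}=v_i\le8(1+d_0)y_i.$$
Since $2^J\ge100(1+d_0)$, we conclude that $z_i\ge10$. Raising this weight to one increases its penalty by
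$$1-\phi_{s_{iJ}}(w_i)=\frac{1-w_i}{1+z_i}=\frac{c_i}{z_i}\le\frac{c_i}{10}.$$
Raising a loose weight costs at most one, and raising weights does not increase $Q$. Dropping the term $qT\geq0$ and using (A.1), we get
$$V(\widehat w)\le G_J(w)+\tfrac1{10}\sum_ic_i+q-1\le V^*+1.1\,\Delta_J+q-1.$$
Together with (A.8), this proves (a) and (b).

*Step 5. Part (c).* Let $q=1$ and $2^j>1+\|\bar H\|$. Since $x_i\ge\|H_i\|/(1+\|\bar H\|)$, we have $s_{ij}>\|H_i\|$. By (2.1), every fractional index would be loose. The stable point $w^{(j)}$ is therefore binary. Finally, $V(w^{(j)})\le V^*+\Delta_j$, and for $q=1$ the bound (A.7) does not depend on $j$. ∎

**Proof of Corollary 4.2.** By the choice of $\psi$, we have $\|w^{(0)}\|_1=V^*\le k-L$, and hence $d_0\le D$. Theorem 4.1(b) gives $\|\widehat w\|_0\le k$ and $\Psi(\widehat w)\le\psi$.

Let $w\in\mathcal W$ with $\|w\|_1\le k$, and put $\lambda=(k-L)/k$. Since $I+\lambda H(w)\succeq\lambda(I+H(w))$, we have $\psi\le\Psi(\lambda w)\le\Psi(w)/\lambda$. ∎

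### A.5. Proof of Theorem 5.1

The initial value of $\mathcal E$ is at most the right-hand side of the theorem. At a binary point where it is finite, $\mathcal E$ equals the left-hand side. So it suffices to show that no step increases $\mathcal E$.

Let $w$ be the current point and $i$ the fractional index being visited. Put
$$\xi=\|R_A(w)^{1/2}H_iR_A(w)^{1/2}\|,\qquad Y'=Y+\sum_{l\ne i}w_l(1-w_l)H_l .$$
As a function of the $i$th weight, $\mathcal E$ is a constant plus $\operatorname{tr}(Y'R_A)$ plus the $i$th bracket in its definition. At $w$, that bracket is at least $w_i+(1-w_i)w_i\xi$.

*Case 1: $w_i\xi\ge1$.* The bracket is at least one. Setting $w_i=1$ makes it equal to one, preserves positive definiteness, and does not increase $R_A$.

*Case 2: $w_i\xi<1$.* Put $s=\xi/(1-w_i\xi)$. Then
$$\frac{s}{1+sw_i}=\xi,\qquad \phi_s(w_i)=w_i+(1-w_i)w_i\xi .$$
Lemma 3.1 applies with $p=1$, so both endpoints preserve positive definiteness. It also bounds $\operatorname{tr}(Y'R_A(w'))+\phi_s(w_i')$ above by an affine function of $\phi_s(w_i')$ that is exact at $w$. One endpoint therefore has a value no larger than that at $w$. Now $\phi_s$ equals the bracket at the endpoints and is at most the bracket at $w$. Hence that endpoint does not increase $\mathcal E$. ∎

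**Proof of Corollary 5.2.** For (a), take $A=I$ and $Y=Z/\gamma$.

For (b), put
$$\delta=\sqrt{d(w)/k},\qquad \widetilde w=(1-\delta)w,\qquad Y=0,\qquad A=I-(1-\delta)(I+H(\widetilde w)).$$
Then $A+H(\widetilde w)=\delta(I+H(\widetilde w))\succ0$. A sweep from $\widetilde w$ gives
$$\|\widehat w\|_0\le(1-\delta)k+d(\widetilde w)/\delta\le k.$$
The condition $A+H(\widehat w)\succ0$ implies
$$I+H(\widehat w)\succeq(1-\delta)(I+H(\widetilde w))\succeq(1-\delta)^2(I+H(w)).$$
Inverting proves the claim. ∎

### A.6. Proof of Theorem 5.3

We use the following theorem of Guruswami and Raghavendra [11]. For every $\delta>0$, given $N$ linear equations $Cx=b$ with integer coefficients, it is NP-hard to distinguish between two cases:

- **Yes:** some $x$ satisfies at least $(1-\delta)N$ equations.
- **No:** no real $x$ satisfies more than $\delta N$ equations.

Take $\delta=(1-\theta)/3$. By repeating all equations, we may assume that $\delta N>1+c_0$.

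*Step 1. Sparse representation.* We make the standard passage to a sparse approximation problem, of the kind shown to be NP-hard in [18]. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(C)^\perp$, which is a rational matrix. Put $f=\Pi b$ and $a_i=\Pi e_i$ for $i=1,\dots,N$.

Call a set $S$ of indices *spanning* if $f\in\operatorname{span}\{a_i:i\in S\}$. This holds exactly when $b-Cx$ is supported in $S$ for some real $x$. In the Yes case there is a spanning set of size at most $\delta N$. In the No case every spanning set has size at least $(1-\delta)N$.

Let $A_S$ have columns $a_i$, $i\in S$. Standard size bounds for solutions of rational linear systems [10] give an integer $K$, computable in polynomial time, with two properties:

- If $S$ is spanning, then $f=A_Sz$ for some $z$ with $\|z\|_2^2\le K$.
- If $S$ is not spanning, then $\operatorname{dist}(f,\operatorname{range}A_S)^2\ge1/K$.

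*Step 2. The design problem.* Take $n=n_s=N$ and
$$\gamma=\psi=\frac1{2NK},\qquad M=\frac{2K}\gamma,\qquad H_i=Ma_ia_i^\top,\qquad Z=ff^\top+\frac\gamma{2N}I.$$
Indices with $a_i=0$ play no role and may be discarded. The ridge regression identity reads
$$f^\top R(\mathbf 1_S)f=\min_z\Big\{\|f-A_Sz\|_2^2+\|z\|_2^2/M\Big\}.$$
Together with $\operatorname{tr}R\le N$, it shows that $\Psi(\mathbf 1_S)\le\gamma$ if $S$ is spanning, and $\Psi(\mathbf 1_S)\ge2N\gamma$ otherwise. The full index set is spanning, so (C) is feasible.

*Step 3. The gap.* In both (P) and (C), the binary optimum is at most $\delta N+1$ in the Yes case and at least $(1-\delta)N$ in the No case. Since $d(\mathbf 1)\le N$, an algorithm as in the theorem would, in the Yes case, return a design of value at most
$$\delta N+1+\theta N+c_0<(1-\delta)N.$$
It would therefore distinguish the two cases. ∎

## References

[1] C. Aarset, *Global optimality conditions for sensor placement, with extensions to binary low-rank A-optimal designs*, Inverse Problems, 41 (2025).

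[2] A. Alexanderian, N. Petra, G. Stadler, and O. Ghattas, *A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized ℓ₀-sparsification*, SIAM J. Sci. Comput., 36 (2014).

[3] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, *Near-optimal discrete optimization for experimental design: a regret minimization approach*, Math. Program., 186 (2021).

[4] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

[5] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[6] E. J. Candès, M. B. Wakin, and S. P. Boyd, *Enhancing sparsity by reweighted ℓ₁ minimization*, J. Fourier Anal. Appl., 14 (2008).

[7] S. P. Chepuri and G. Leus, *Sparsity-promoting sensor selection for non-linear measurement models*, IEEE Trans. Signal Process., 63 (2015).

[8] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of ℓ₂-ℓₚ minimization*, SIAM J. Sci. Comput., 32 (2010).

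[9] M. Dereziński, F. Liang, and M. W. Mahoney, *Bayesian experimental design using regularized determinantal point processes*, AISTATS, 2020.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] V. Guruswami and P. Raghavendra, *Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers*, ACM Trans. Comput. Theory, 1 (2009).

[12] E. Haber, L. Horesh, and L. Tenorio, *Numerical methods for experimental design of large-scale linear ill-posed inverse problems*, Inverse Problems, 24 (2008).

[13] E. Herman, A. Alexanderian, and A. K. Saibaba, *Randomization and reweighted ℓ₁-minimization for A-optimal design of linear inverse problems*, SIAM J. Sci. Comput., 42 (2020); arXiv:1906.03791.

[14] L. C. Lau, R. Wang, and H. Zhou, *Experimental design using interlacing polynomials*, SOSA, 2025.

[15] L. C. Lau and H. Zhou, *A local search framework for experimental design*, SIAM J. Comput., 51 (2022).

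[16] Y. Li, *Strong formulations and algorithms for regularized A-optimal design*, arXiv:2505.14957, 2025.

[17] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, COLT, 2019.

[18] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995).

[19] A. Nikolov, M. Singh, and U. Tantipongpipat, *Proportional volume sampling and approximation algorithms for A-optimal design*, Math. Oper. Res., 47 (2022).

[20] E. Soubies, L. Blanc-Féraud, and G. Aubert, *A unified view of exact continuous penalties for ℓ₂-ℓ₀ minimization*, SIAM J. Optim., 27 (2017).

[21] M. Stolpe and K. Svanberg, *An alternative interpolation scheme for minimum compliance topology optimization*, Struct. Multidiscip. Optim., 22 (2001).

[22] M. Stolpe and K. Svanberg, *On the trajectories of penalization methods for topology optimization*, Struct. Multidiscip. Optim., 21 (2001).

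[23] R. White, C. Smith, D. Kouri, J. Ritchie, W. Aquino, and T. Walsh, *Robust optimal experimental design accounting for sensor failure*, arXiv:2604.14497, 2026.

[24] J. Yu and M. Anitescu, *Multidimensional sum-up rounding for integer programming in optimal experimental design*, Math. Program., 185 (2021).
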